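# Private Federated Distribution Shift Estimation with Dimension-Free Additive Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Detecting a shift in federated data calls for a small, mergeable summary that reveals the total variation ($L_1$) distance and protects individual records. Cormode and Ting gave sketches of size $\tilde O(\alpha^{-3})$ with constant update time for accuracy $\alpha$, but their accuracy guarantee does not extend to their private version. We construct a linear sketch with constant update time that satisfies pure $\varepsilon$-differential privacy, for $\varepsilon\le1$, under every choice of its public hash functions. From the sum of $m$ independently noised sketches, it estimates $\|x\|_1$ to within $\alpha\|x\|_1+O(1/\varepsilon)^{2m}/\alpha$ with probability $0.9$. Its size is $\tilde O(\alpha^{-2})$ for fixed $\varepsilon$ and $m$. Honest clients who use secure aggregation can take $m=1$, however many they are. We also prove that, for small enough $\alpha$ and $\varepsilon$ and large domains, the additive term is optimal up to a factor $2^{O(m)}$ among protocols in which $m$ clients each send one private message to a server holding the reference data.

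## 1 INTRODUCTION

In federated computation, a server learns about data that stays with its clients. One of the first things it needs to know is whether that data has changed, since models and decisions based on old data may no longer apply. Cormode and Ting [10] posed this as the *data distribution shift* problem: estimate $D_{\mathrm{TV}}(P,Q)=\frac12\|P-Q\|_1$ when the distributions are high dimensional, spread over many clients, and sensitive.

Their solution is a linear sketch of size $\tilde O(\alpha^{-3})$ with $O(1)$ update time [10, Theorems 4.6 and 4.10]. For privacy, each client adds noise to its histogram and deletes the small counts before sketching [10, Theorem 4.13]. This gives approximate differential privacy. As they observe, it can also change the distance by a constant.

Consider tracking the words typed on a population of phones from one week to the next. Suppose that no phone sees any word more than once or twice. Thresholding then deletes nearly every record, however large the population and however sharply its vocabulary has moved.

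Adding noise to the sketch itself would avoid this loss. The obstacle is that $L_1$ sketches multiply items by heavy-tailed weights. The hash functions are public, so noise on the real line has to hide the item with the largest weight, and that weight grows with the dimension. This paper removes the obstacle and determines how much error privacy forces.

### 1.1 Technical overview and contributions

We write the norm as an integral over frequencies of $\sum_i(1-\cos 2\pi t x_i)$. High frequencies are measured by counters kept modulo 1. On a circle, an item with an enormous weight can move a counter by at most $1/2$. Low frequencies are all read from one table with coefficients $\pm1$.

Let $m$ be the number of independent copies of the noise in the merged sketch, and let $\Lambda=(800/\varepsilon)^m$. Let $N$ bound the dimension, norm and precision of the input. Our contributions are as follows.

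- **A sketch that is both private and accurate (Theorem 4.9).** For $\varepsilon\le1$ it is $\varepsilon$-differentially private for every seed. With probability $0.9$ its error is $\alpha\|x\|_1+O(\Lambda^2/\alpha)$. It takes $O(1)$ time per update and $O(\Lambda^2(\alpha^{-2}+\log\log N)\log N)$ words, including the seed.
- **Guarantees for distribution shift (Corollary 4.10).** Given $n$ records per distribution, with public totals, the error is $\alpha D_{\mathrm{TV}}+O(\Lambda^2/(\alpha n))$ however the records are divided among clients. Under secure aggregation with honest clients, $O(1/(\alpha\varepsilon)^2)$ words give additive error $O(\alpha)$ once $n\ge1/(\alpha\varepsilon)^2$.
- **Lower bounds (Theorems 5.2 and 5.3).** For $\alpha,\varepsilon$ below a constant $c$ and large domains, every purely private one-message protocol has additive term at least $(c/\varepsilon)^{2m}/\alpha$, regardless of message length. In this range our additive term is therefore tight up to a constant for each fixed $m$. A second bound shows that exponential growth in $m$ persists for any fixed $\varepsilon$, and under $(\varepsilon,\Delta)$-privacy with small $\Delta$.

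## 2 RELATED WORK

**Federated Computation.** Secure aggregation [5] reveals only the sum of the clients' messages. It combines well with noise that can be split into independent shares, such as Skellam noise [1] and Pólya noise [3]. We use both.

**Sketches.** Sketching for $L_1$ was developed through stable distributions [14]. Kane, Nelson, Porat and Woodruff [17] use $O(\alpha^{-2})$ words and $O(\log^2(1/\alpha)\log\log(1/\alpha))$ update time. Kacham et al. [15] reduce the time to $O(\log d)$ for polynomially small $\alpha$. These sketches are smaller than our relative-error sketch, but are not private.

We borrow several ideas from this literature. Our weights come from precision sampling [2], as in [10], and our tables are rows of a CountSketch [7]. Taking the logarithm of an average of cosines is due to Kane, Nelson and Woodruff [18]. Wang [26] and Pettie and Wang [25] estimate general moments by decomposing them into harmonics. Our hashing has the two-level form of the Meka–Zuckerman generator [22].

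**Privacy.** Some moment sketches are private when their randomness is secret [27]. There are also private norm estimators for a single trusted party that processes the data [4, 6, 9]. A party holding an entire integer vector can encode it in unary and apply a private Euclidean sketch [19]. That encoding is not linear, so it does not allow the counts of different clients to be added. Other work removes the bias from functions of a Laplace-noised histogram [11, 13].

The closest result is by Pagh and Stausholm [24], who improve on Mir et al. [23]. Their sketch is linear over $GF(2)$ and is private for every choice of hash functions. Assuming fully random hashing, it estimates the weight of a binary vector with additive term $O(\alpha^{-2}\varepsilon^{-2}\log d)$ and failure probability $1/d$. Our modular counters extend their use of noisy parities to arbitrary signed counts.

For lower bounds, McGregor et al. [21] showed that two-party private Hamming distance needs error $\tilde\Omega(\sqrt d)$. Our argument combines three known ideas: information contraction for correlation estimation [12], the decay of information about a parity of private bits [16], and moment matching [8].

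## 3 PRELIMINARIES

### 3.1 Norms and Sketching

Fix $0<\alpha<1/2$, $0<\varepsilon\le1$ and an integer $m\ge1$. Let $N\ge\max\{d,\Lambda/\alpha\}$ be a power of two. Inputs are vectors $x\in(N^{-1}\mathbb Z)^d$ of $L_1$ norm at most $N$, given by updates $x_i\leftarrow x_i+w$.

A word has $O(\log N)$ bits. Standard word operations and arithmetic in a binary field of word size take unit time. The letters $C$ and $c$ denote positive absolute constants, which may change between uses.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $L$ | $\lVert x\rVert_1$ |
| $\Lambda$ | $(800/\varepsilon)^m$ |
| $e(y)$ | $\exp(2\pi\mathrm i y)$ |
| $f(y)$ | $1-\cos2\pi y$ |
| $\psi(t)$ | $\sum_i f(tx_i)$ |
| $g,\ R$ | $g=\lceil\log_2(2/\varepsilon)\rceil$ and $R=2^g\in[2/\varepsilon,4/\varepsilon)$ |

**Definition 3.1 (Linear sketch).** A linear sketch is an additive map $S$, chosen by a random seed, from input vectors to tuples of counters. Each counter may be reduced modulo a fixed number.

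### 3.2 Federated computation model

Clients hold records of items. The normalized total counts of two collections of records define $P$ and $Q$. The seed is public, and accuracy is required for each input fixed independently of the seed. Our lower bounds use the following model.

**Definition 3.2 (One-message protocol).** There are $m$ clients with histograms $x^{(1)},\dots,x^{(m)}\in\mathbb Z_{\ge0}^d$, and a server with a reference histogram $y$. Each client sends one finite string, computed from its histogram, public coins and its own private coins. The server then estimates $\|\sum_jx^{(j)}-y\|_1$.

### 3.3 Security and Privacy

Two vectors are *neighbors* if they differ in one coordinate by at most 1. For histograms this is the notion used in [10].

**Definition 3.3 (Differential privacy, DP).** A mechanism $\mathcal M$ is $(\varepsilon,\Delta)$-DP if $\Pr[\mathcal M(x)\in O]\le e^\varepsilon\Pr[\mathcal M(x')\in O]+\Delta$ for all neighbors $x,x'$, all events $O$ and every value of the public coins. If $\Delta=0$, it is $\varepsilon$-DP.

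In the *local* setting each client's message must be private. Under *secure aggregation* the server sees only the sum of the messages, and that sum must be private.

## 4 PRIVATE DATA SHIFT SKETCHES

### 4.1 High-level overview

The identity $\int_0^\infty(1-\cos at)\,t^{-2}dt=\pi|a|/2$ gives our starting point.

**Fact 4.1.** $\displaystyle\int_0^\infty\psi(t)\,t^{-2}\,dt=\pi^2L$.

Section 4.2 shows that the cosines of the counters in a hashed table measure an average of $\psi$. Section 4.3 assembles a few noisy tables into a *module* that covers all frequencies, given an upper bound on $L$. Section 4.4 removes the need for this bound, and Section 4.5 proves privacy. Section 4.6 makes updates fast and states the main theorem, which Section 4.7 applies to federated data.

### 4.2 Measuring harmonics with a table

Let $K$ be the largest table width and let $U$ be a sufficiently large fixed power of $N$. All widths will be powers of two, bounded by a fixed power of $N$.

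Each item $i$ has a *label* $(h_i,s_i,u_i,u_i')$, uniform in $\mathbb Z_K\times\{\pm1\}\times[U]^2$. To compute it, a pairwise independent hash function first assigns $i$ to one of $K$ groups. Each group has its own independent random polynomial of degree at most three over a binary field. The label is read from the bits of that polynomial's value at $i$.

The seed takes $O(K)$ words and a label takes $O(1)$ time. Given the grouping, labels are 4-wise independent within a group and independent across groups. We first show that this is enough randomness.

**Lemma 4.2.** *Let $\xi_i$ be a real function of the label of $i$ that changes sign when $s_i$ does. Put $\psi_i=\mathsf Ef(\xi_i)$. Then*
$$\Big|\mathsf E\cos\Big(2\pi\sum_i\xi_i\Big)-\prod_i(1-\psi_i)\Big|\le \frac CK\Big(\sum_i\psi_i\Big)^2 .$$

*Proof.* Fix the grouping and consider one group. Reduce $2\pi\xi_i$ modulo $2\pi$, by an odd map, to $a_i\in[-\pi,\pi]$. Write $v(a)=1-\cos a$, and define
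$$E=v\Big(\sum_ia_i\Big)-\sum_iv(a_i)-\sum_{i<j}\sin a_i\sin a_j,$$
$$T=\sum_{i<j}a_i^2a_j^2+\Big(\sum_{i<j}a_ia_j\Big)^2+\sum_ia_i^2\Big(\sum_{j\ne i}a_j\Big)^2.$$

We claim that $|E|\le CT$ pointwise. Order the items so that $a=|a_1|$ is largest. Put $A=\sum_{i>1}a_i$, $V=\sum_{i>1}a_i^2$ and $A'=\sum_{i>1}\sin a_i=A+O(aV)$. Then $a^2A^2\le T$ and $a^2V\le T$. Also $V^2\le2T$, because $\sum_{i>1}a_i^4\le a^2V$. The identity $A^2=2\sum_{i<j}a_ia_j-2a_1A+V$ now gives $A^2\le6\sqrt T$.

The addition formula for the cosine yields
$$E=\Big(v(A)-\tfrac12A'^2\Big)-\sum_{i>1}\Big(v(a_i)-\tfrac12\sin^2a_i\Big)-v(a_1)v(A)+\sin a_1\,(\sin A-A').$$
The four terms are, in order, $O(A^4+a|A|V+a^2V^2)$, $O(a^2V)$, $O(a^2A^2)$ and $O(a|A|^3+a^2V)$. Each is $O(T)$, which proves the claim.

The $a_i$ are symmetric and 4-wise independent, and $\mathsf Ea_i^2\le\frac{\pi^2}2\psi_i$. Hence $\mathsf ET=4\sum_{i<j}\mathsf Ea_i^2\,\mathsf Ea_j^2$, and the products of sines have mean zero. So $\mathsf E\cos\sum_ia_i=1-\sum_i\psi_i+O(\sum_{i<j}\psi_i\psi_j)$. The product $\prod_i(1-\psi_i)$ satisfies the same estimate, since $|1-\psi_i|\le1$.

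Changing the constant term of a group's polynomial can flip all its signs at once. Each group sum is therefore symmetric, and the expected cosine of the total is the product of the groups' expected cosines. All factors have modulus at most 1, so their errors add. Finally, two given items share a group with probability $1/K$. $\square$

A *table* has a width $\kappa\ge4$ dividing $K$, and coefficients $\theta_i$ that are functions of $(u_i,u_i')$. Its cells are
$$Y_b=\sum_{i:\ h_i\equiv b\ (\mathrm{mod}\ \kappa)}s_i\theta_ix_i .$$
Its *load* is $\Psi=\sum_i\mathsf Ef(\theta_ix_i)$.

**Lemma 4.3.** *If $\Psi\le10\kappa$, then $\mathsf Ef(Y_b)\le C\Psi/\kappa$ and*
$$\mathsf E\Big(\sum_b\cos2\pi Y_b-\kappa e^{-\Psi/\kappa}\Big)^2\le \sum_i\mathsf{Var}\,f(\theta_ix_i)+\frac{C\Psi^2}\kappa .$$
*The right side is always $O(\Psi)$. It is $O(\Psi^2/\kappa)$ if the $\theta_i$ are constants.*

*Proof.* Put $\psi_i=\mathsf Ef(\theta_ix_i)\le2$ and $\zeta=\Psi^2/\kappa^3$. Let $\phi_1=\prod_i(1-\psi_i/\kappa)$ and $\phi_2=\prod_i(1-2\psi_i/\kappa)$.

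By Lemma 4.2, $\mathsf E\cos2\pi Y_b=\phi_1+O(\zeta)$. Thus $\mathsf Ef(Y_b)\le\Psi/\kappa+O(\zeta)$, which gives the first statement. Since $|\phi_1-e^{-\Psi/\kappa}|\le\Psi/\kappa^2$, the sum of cosines has bias $O(\Psi/\kappa)$. It remains to bound its variance.

For the diagonal terms, use $f(y)^2=2f(y)-\frac12f(2y)$. Let $\Psi'=\sum_i\mathsf Ef(2\theta_ix_i)\le4\Psi$. Lemma 4.2 gives $\mathsf Ef(2Y_b)\ge\Psi'/\kappa-O(\Psi^2/\kappa^2)$. Therefore
$$\kappa\,\mathsf Ef(Y_b)^2\le\sum_i\mathsf Ef(\theta_ix_i)^2+O(\Psi^2/\kappa).\tag{1}$$

For $b\ne b'$, apply Lemma 4.2 to $Y_b\pm Y_{b'}$. It shows that the two cosines have covariance $\phi_2-\phi_1^2+O(\zeta)$. The factors of $\phi_1^2$ exceed the nonnegative factors of $\phi_2$ by $\psi_i^2/\kappa^2$. Expanding the product gives
$$\phi_1^2-\phi_2\ge(1-2\Psi/\kappa)\sum_i\psi_i^2/\kappa^2 .$$
As $\sum_i\psi_i^2\le\min\{\Psi^2,2\Psi\}$, the $\kappa(\kappa-1)$ covariances total at most $-\sum_i\psi_i^2+O(\Psi^2/\kappa)$. Adding (1) proves the displayed bound. The last two statements follow from $f^2\le 2f$. $\square$

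The cancellation of $\sum_i\psi_i^2$ is what lets us handle heavy items without identifying them. To recover the load from a sum of cosines $z$, we use
$$\mathrm{dec}_\kappa(z)=-\kappa\ln\min\{1,\max\{z/\kappa,e^{-10}\}\}.$$
This function is $e^{10}$-Lipschitz, and it maps $\kappa e^{-\Psi/\kappa}$ to $\Psi$ whenever $\Psi\le10\kappa$.

### 4.3 Basic estimator

**4.3.1 The tables.** Define the weights $W_i=\lfloor U^2/u_i\rfloor/U$ and $W_i'=\lfloor U^2/u_i'\rfloor/U$. The *level* of item $i$ is $\ell_i=\lfloor\log_2W_i\rfloor$.

Let $J=\log_2N+4$. A module has a level $0\le\ell\le J$ and a width $k\ge\Lambda^2$. Put $p=2^{-\ell}$, and call $B=k/p$ its *capacity*. It contains the tables listed in Table 2, whose frequency ranges partition $(0,\infty)$. Phase tables are kept modulo 1.

**Table 2: The tables of a module**

| Table | Width | Coefficient $\theta_i$ | Frequencies | Rate |
|---|---|---|---|---|
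| phase $0$ | $k$ | $W_i'\,\mathbb 1(\ell_i=\ell)$ | $I_0=[1,\infty)$ | $c_0=p/2$ |
| phase $j$, $0<j<g$ | $k2^{-j}$ | $p2^{-j}W_i\,\mathbb 1(\ell_i=\ell)$ | $I_j=[2^{-j},2^{1-j})$ | $c_j=p2^{-j}$ |
| phase $g$ | $k/R$ | $(p/R)W_i\,\mathbb 1(\ell_i\le\ell)$ | $I_g=[p/R,2/R)$ | $c_g=p/R$ |
| count | $k/R$ | $1$ | $(0,p/R)$ | |

**Fact 4.4.** *The load $\Psi_j$ of phase table $j$ satisfies*
$$\Big|\Psi_j/c_j-\int_{I_j}\psi(t)\,t^{-2}dt\Big|\le \frac L{10k}.$$
*Hence $\Psi_j\le10c_jL$. If $L\le B$, this is at most ten times the table's width.*

*Proof.* Write $u_i=\lceil u^\circ\rceil$ with $u^\circ$ uniform on $(0,U]$. Then $W^\circ=U/u^\circ$ has density $t^{-2}$ on $[1,\infty)$. Do the same for $u_i'$. With these ideal weights, the nonzero values of $\theta_i$ have density exactly $c_jt^{-2}$ on $I_j$.

Because $U$ is a power of two, $W_i$ and $W^\circ$ give the same indicators in Table 2. They differ by at most $2U^{-1/3}$ unless $u^\circ<U^{2/3}$, which has probability $U^{-1/3}$. For $x_i\ne0$, rounding thus changes $\mathsf Ef(\theta_ix_i)$ by $O(U^{-1/3}(1+|x_i|))=O(NU^{-1/3}|x_i|)$. Our choice of $U$ makes this at most $c_j|x_i|/(10k)$. The bound on $\Psi_j$ follows from Fact 4.1. $\square$

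**4.3.2 The noise.** Every cell receives independent noise.

Phase cells are multiples of $1/M$, where $M=U^2$. A cell of phase table $j$ receives $\eta=(\omega-\omega')/M \bmod 1$, where $\omega,\omega'$ are independent Poisson variables with a common mean. That mean is chosen so that
$$\mathsf E\,e(\eta)=r_j:=\varepsilon2^{3j/4}/400\le1/100 .$$

A count cell receives noise on $N^{-1}\mathbb Z$ with mass proportional to $e^{-\varepsilon'|y|}$. We require $\varepsilon'\ge\varepsilon\sqrt p/4$. The characteristic function of this noise is
$$r(t)=\Big(1+\frac{f(t/N)}{\cosh(\varepsilon'/N)-1}\Big)^{-1}\ge\Big(1+\frac{4\pi^2t^2}{\varepsilon'^2}\Big)^{-1}.$$
For $t\le p/R$ we have $t/\varepsilon'\le2\sqrt p$, so $r(t)\ge1/160$.

Count cells are transmitted modulo $U$ and read as the representative nearest zero. By Chebyshev's inequality, all are read correctly except with probability $0.01$. We analyze the unreduced values and account for this event at the end.

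**4.3.3 The estimate.** Suppose the tables hold the sketch of $x$ plus $m$ copies of the noise. Let $\tilde Y_{j,b}$ and $\tilde A_b$ be the noisy phase and count cells, and put $\rho_j=r_j^m$. Define
$$\hat\Psi_j=\mathrm{dec}_{k2^{-j}}\Big(\rho_j^{-1}\sum_b\cos2\pi\tilde Y_{j,b}\Big),\qquad \hat\psi(t)=\mathrm{dec}_{k/R}\Big(r(t)^{-m}\sum_b\cos2\pi t\tilde A_b\Big),$$
$$\hat L=\frac1{\pi^2}\Big(\sum_{j=0}^g\frac{\hat\Psi_j}{c_j}+\int_0^{p/R}\frac{\hat\psi(t)}{t^2}\,dt\Big).\tag{2}$$

**Lemma 4.5.** *If $L\le B$, then $|\hat L-L|\le X_1+X_2$ for nonnegative random variables that satisfy, for all $q\ge1$,*
$$(\mathsf EX_1^q)^{1/q}\le C\sqrt q\,\frac{\Lambda B}{\sqrt k},\qquad \mathsf EX_2\le C\Big(\sqrt{L/B}+p\Big)\frac{\Lambda B}{\sqrt k}.$$

*Proof.* By Fact 4.1 and the Lipschitz property of $\mathrm{dec}$, it suffices to bound three sources of error. The first is $X_1$, and the other two make up $X_2$.

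*Noise in the phase tables.* Given the seed, the variables $\rho_j^{-1}\cos2\pi\tilde Y_{j,b}-\cos2\pi Y_{j,b}$ are independent and centered. They are bounded by $2/\rho_j\le2\Lambda2^{-3j/4}$. By the inequalities of Hoeffding and Minkowski, their contribution has $q$-th moment norm at most
$$C\sqrt q\sum_j\frac{2^j}p\cdot\sqrt{k2^{-j}}\cdot\Lambda2^{-3j/4}\le C\sqrt q\,\frac{\Lambda B}{\sqrt k}.$$

*Hashing and rounding in the phase tables.* By Lemma 4.3 and Fact 4.4, the expected contribution is at most
$$\sum_j\Big(\frac{C\sqrt{\Psi_j}}{c_j}+\frac L{10k}\Big)\le C\sqrt{\frac{LR}p}+\frac{(g+1)L}{10k}\le \frac{C\Lambda\sqrt{LB}}{\sqrt k}.$$

*The count table.* Put $\kappa=k/R$ and $\sigma=\sqrt m/\varepsilon'$, and fix $t\le p/R$. The scaled noiseless cells $tA_b$ form a table with constant coefficient $t$. Its load is $\psi(t)\le2\pi tL\le10\kappa$. By Lemma 4.3, hashing contributes $O(\psi(t)/\sqrt\kappa)$ to $\mathsf E|\hat\psi(t)-\psi(t)|$.

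The total noise $\eta$ in a cell is symmetric, with $\mathsf E\eta^2=O(\sigma^2)$ and $\mathsf E\eta^4=O(\sigma^4)$. Given the seed, $\cos2\pi t\tilde A_b$ has mean $r(t)^m\cos2\pi tA_b$. Its variance is
$$\cos^2(2\pi tA_b)\,\mathsf{Var}f(t\eta)+\sin^2(2\pi tA_b)\,\mathsf E\sin^2(2\pi t\eta)\le C\big(\sigma^4t^4+\sigma^2t^2f(tA_b)\big).$$
Sum over $b$ and use $\mathsf Ef(tA_b)\le C\psi(t)/\kappa$. Together with the hashing error, this gives
$$\mathsf E|\hat\psi(t)-\psi(t)|\le C\,160^m\,\frac{\psi(t)+\kappa\sigma^2t^2}{\sqrt\kappa}.\tag{3}$$
Now integrate against $t^{-2}$. Since $\kappa\sigma^2p/R=B(\sigma p/R)^2\le4mpB$, the result is at most $Cm160^m\sqrt R\,(L+pB)/\sqrt k$. Finally, $m160^m\sqrt R\le\Lambda$ and $L\le\sqrt{LB}$. $\square$

The integral in (2) can be replaced by a finite sum. Drop $t<1/(KN)$, and round the argument of $\hat\psi$ down to a power of $1+1/(\sqrt K\log N)$. The function $\psi$ is $2\pi L$-Lipschitz and at most $2\pi^2t^2L^2$, so this adds bias $O(L/\sqrt K)$. Bound (3) holds at each grid point. Lemma 4.5 therefore holds with only $O(\sqrt K\log^2N)$ evaluations of $\hat\psi$.

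### 4.4 Relative error estimator

We now keep one module for each level $0\le\ell\le J$, all built from the same labels. Let $k_0$ be the least power of two that is at least $C_1\Lambda^2/\alpha^2$, for a large constant $C_1$. Module $\ell$ has width $k_\ell$, the least power of two that is at least $k_0\max\{1,\alpha^2\log_2(\ell+2)\}$. Its capacity $B_\ell=2^\ell k_\ell$ satisfies $2B_\ell\le B_{\ell+1}\le4B_\ell$. The largest width is
$$K=k_J=O\big(\Lambda^2(\alpha^{-2}+\log\log N)\big).$$

Modules of equal width share one noisy count table, with $\varepsilon'=\varepsilon k_0/(4k_\ell)$. This meets the requirement on $\varepsilon'$, because $k_\ell/k_0\le2^{\ell/2}$.

Let $\hat L_\ell$ be the estimate of module $\ell$. We choose among these from the top down, in the spirit of Lepski's method [20]. Let $\hat\ell$ be the least $\ell$ such that $\hat L_{\ell'}\le B_{\ell'}/8$ for all $\ell\le\ell'\le J$, or $J$ if there is none.

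**Lemma 4.6.** *With probability at least $0.95$, $|\hat L_{\hat\ell}-L|\le\alpha\max\{L,k_0\}$.*

*Proof.* Let $\ell^*$ be the least level with $B_{\ell^*}\ge L$, so $\ell^*+4\le J$. We show that the following two events hold together with probability $0.95$.

1. $|\hat L_\ell-L|\le B_\ell/16$ for all $\ell\ge\ell^*$.
2. $|\hat L_\ell-L|\le\alpha B_\ell/4^5$ for $\ell^*\le\ell\le\ell^*+4$.

For the first, apply Lemma 4.5 with $q=\log_2(\ell+2)$, noting that $k_\ell\ge C_1\Lambda^2q$. For large $C_1$, Markov's inequality gives
$$\Pr[X_1>B_\ell/32]\le(C/\sqrt{C_1})^q\le(\ell+2)^{-10},$$
$$\Pr[X_2>B_\ell/32]\le\frac C{\sqrt{C_1}}\big(2^{-(\ell-\ell^*)/2}+2^{-\ell}\big).$$
These probabilities sum to at most $0.02$. The second event fails with probability $O(1/\sqrt{C_1})$, by Lemma 4.5 with $q=1$.

Assume both events. For $\ell\ge\ell^*+4$ we have $L\le B_\ell/16$, so $\hat L_\ell\le B_\ell/8$. If $\ell^*>0$ then $L>B_{\ell^*}/4$, so $\hat L_{\ell^*}>B_{\ell^*}/8$. Hence $\ell^*\le\hat\ell\le\ell^*+4$. The error is then at most $\alpha B_{\ell^*}/4\le\alpha\max\{L,k_0\}$. $\square$

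### 4.5 Privacy

**Fact 4.7.** *Let $\nu$ be the mass function of phase noise with parameter $r\le1/100$. If two grid points $y,y'$ are at distance $\delta$ on the circle, then $|\ln\nu(y)-\ln\nu(y')|\le14r\delta$.*

*Proof.* Fourier inversion gives $M\nu(y)=\sum_{-M/2<a\le M/2}r^{w_a}e(ay)$, where $w_a=\sin^2(\pi a/M)/\sin^2(\pi/M)$. We have $w_a\ge|a|$, since $w_2=4\cos^2(\pi/M)\ge2$ and $w_a\ge4a^2/\pi^2\ge|a|$ for $|a|\ge3$. It follows that $M\nu(y)\ge1-2r/(1-r)$ and $M|\nu(y)-\nu(y')|\le4\pi r\delta/(1-r)^2$. The second bound divided by the first is at most $14r\delta$. $\square$

**Lemma 4.8.** *For every seed, releasing all the tables with one copy of the noise is $\varepsilon$-DP.*

*Proof.* Change $x_i$ by at most 1. At most one cell of each table moves. The count tables together incur privacy loss at most $\frac\varepsilon4(1+\frac12+\cdots)=\varepsilon/2$.

The phase tables of modules below $\ell_i$ do not change. In module $\ell_i$, the cell of table 0 moves by at most $1/2$ on the circle, and the cell of table $j\ge1$ moves by at most $2^{1-j}$. In a module $\ell>\ell_i$, only table $g$ changes, by at most $2^{1-g}2^{\ell_i-\ell}$. By Fact 4.7, the total loss from phase tables is at most
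$$\frac{14\varepsilon}{400}\Big(\frac12+2\sum_{j\ge1}2^{-j/4}+2\Big)<\frac\varepsilon2.\qquad\square$$

### 4.6 Fast Updates and Algorithmic Summary

An item contributes to many tables, but these need not be formed until the sketch is released. Algorithm 1 maintains arrays $A$, $Z_\ell$ and $Z'_\ell$ of width $K$, and changes at most three counters per update.

**Algorithm 1** Update item $i$ with weight $w$

1. Compute the label of $i$, and from it $W_i$, $W_i'$ and $\ell_i$.
2. Add $s_iw$ to $A[h_i]$.
3. If $\ell_i\le J$, add $s_iW_iw$ to $Z_{\ell_i}[h_i]$ and add $s_iW_i'w$ to $Z'_{\ell_i}[h_i]$.

To *fold* an array to width $\kappa$, add the cells whose indices agree modulo $\kappa$.

**Algorithm 2** Release the sketch

1. For each $\ell$, form phase table 0 from $Z'_\ell$, each table $0<j<g$ from $2^{-\ell-j}Z_\ell$, and table $g$ from $2^{-\ell-g}\sum_{\ell'\le\ell}Z_{\ell'}$. Fold each to its width and reduce it modulo 1.
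2. Fold $A$ to obtain the count tables.
3. Add noise to every cell.

**Theorem 4.9.** *Let $0<\alpha<1/2$, $0<\varepsilon\le1$, $m\ge1$ and $\Lambda=(800/\varepsilon)^m$. For the inputs of Section 3.1, there are a linear sketch $S$ and an infinitely divisible noise distribution with the following properties, where $K=O(\Lambda^2(\alpha^{-2}+\log\log N))$.*

1. *The seed takes $O(K)$ words and the sketch takes $O(K\log N)$ words. Each update takes $O(1)$ time in the worst case.*
2. *For every seed, $Sx+\eta$ is $\varepsilon$-DP, where $\eta$ is one sample of the noise.*
3. *For each fixed $x$, given the seed and $Sx+\eta_1+\dots+\eta_m$ for independent samples $\eta_j$, one can compute $\hat L$ such that, with probability at least $0.9$,*
$$\big|\hat L-\|x\|_1\big|\le\alpha\|x\|_1+O(\Lambda^2/\alpha).$$

*If a bound $\bar L\ge\|x\|_1$ is known in advance, then $O(\Lambda^2/\alpha^2)$ words in total give the same privacy and update time, with error $\alpha\bar L+O(\Lambda^2/\alpha)$.*

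*Proof.* The three properties follow from Algorithms 1 and 2, Lemma 4.8 and Lemma 4.6, allowing probability $0.01$ for misreading a count cell. Poisson variables are infinitely divisible. The count noise is a scaled difference of geometric variables, and each of these is a sum of any desired number of independent, identically distributed Pólya variables.

Given $\bar L\le N$, keep one module, with $k=K=k_0$, $\varepsilon'=\varepsilon/4$ and the least level $\ell$ for which $B\ge\bar L$. Then $B\le\max\{k_0,2\bar L\}$. Lemma 4.5 and Markov's inequality give error at most $\alpha B/2$ with probability $0.95$. Only the four arrays $A$, $Z_\ell$, $Z'_\ell$ and $\sum_{\ell'<\ell}Z_{\ell'}$ are needed. $\square$

When privacy is not required, the additive term can be removed. Take $m=\varepsilon=1$, sketch $k_0Nx$ with $N$ enlarged to match, and let the server add the noise. A nonzero input now has norm at least $k_0$, so Lemma 4.6 gives relative error $\alpha$. Estimates below $k_0/2$ are reported as zero. This recovers Theorems 4.6 and 4.10 of [10] with size $\tilde O(\alpha^{-2})$ in place of $\tilde O(\alpha^{-3})$.

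### 4.7 Distributed Computation

**Secure aggregation.** Each client adds one equal share of the noise to its sketch. If all clients follow the protocol, the server sees the merged sketch with exactly one copy of the noise. Theorem 4.9 then applies with $m=1$, for any number of clients.

**Local privacy.** Each of $m$ clients adds a full copy of the noise. The server adds the messages and subtracts the sketch of any reference data that it holds.

Local messages can be shortened to $O(K)$ words. The client replaces each noisy phase $y$ by $y'\in\{0,\frac14,\frac12,\frac34\}$, drawn with probability $\frac14(1+\cos2\pi(y'-y))$. This is post-processing, and $\mathsf E\,e(y')=e(y)/2$. The server therefore uses $\rho_j=(r_j/2)^m$. This is still at least $2^{3j/4}/\Lambda$, which is all that Lemma 4.5 needs. Each phase cell now takes two bits, and there are $O(K)$ count cells.

**Corollary 4.10.** *Let $P$ and $Q$ be empirical distributions whose record totals $F_P,F_Q\ge n$ are treated as public constants. Take $m=1$ under secure aggregation with honest clients, and let $m$ be the number of clients under local privacy. Then $D_{\mathrm{TV}}(P,Q)$ can be estimated under $\varepsilon$-DP, with probability $0.9$, to within*
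$$\alpha D_{\mathrm{TV}}(P,Q)+O\big(\Lambda^2/(\alpha n)\big).$$
*For error $\alpha+O(\Lambda^2/(\alpha n))$, sketches of $O(\Lambda^2/\alpha^2)$ words suffice. In particular, error $O(\Lambda/\sqrt n)$ is attainable.*

*Proof.* Take $N\ge F_P+F_Q$. Weight the records of $P$ by $n/F_P$ and those of $Q$ by $-n/F_Q$, rounded toward zero to multiples of $1/N$. A record changes one coordinate by at most 1. The resulting vector has norm $2nD_{\mathrm{TV}}(P,Q)\pm1$, and this norm is at most $2n$. Apply Theorem 4.9 and divide by $2n$. For the last statement set $\alpha=\Lambda/\sqrt n$; the claim is trivial if this is at least $1/2$. $\square$

In the typing example, the guarantee holds even if each phone contributes a single word.

## 5 LOWER BOUNDS

We now bound the error of one-message protocols (Definition 3.2). The case $m=1$ covers any summary that is released privately and later compared with a reference. This includes a securely aggregated linear sketch with additive noise. It does not cover general secure computation, which can simulate a trusted curator.

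### 5.1 From hidden signs to estimation error

Draw the counts $z=(z_1,\dots,z_m)$ of each item independently from a common distribution on $\mathbb Z^m$. Let $s=\sum_jz_j$, and let $\xi=\xi(z)\in\{\pm1\}$. Choose two reference values $y_+,y_-$, and define
$$G=\tfrac12\big|\mathsf E\,\xi\,(|s-y_+|-|s-y_-|)\big|,\qquad V=\max_\pm\mathsf E(s-y_\pm)^2 .$$
Write $\Pi$ for the messages and public coins, $\xi_i$ for the sign of item $i$, and $z_{-i}$ for the counts of all other items.

**Lemma 5.1.** *Suppose $\mathsf E\big(\mathsf E[\xi_i\mid\Pi,z_{-i}]\big)^2\le\lambda^2$ for all $i$, where $0<\lambda\le G/(500\sqrt V)$ and $d\ge\lambda^{-2}$. Then the reference can be drawn so that $\mathsf EL\le1.1d\sqrt V$ and the server's error is at least $G\sqrt d/(40\lambda)$ with probability greater than $0.45$.*

*Proof.* Given the counts, draw independent signs $\xi_i'$ with means $\theta\xi_i$. Give item $i$ the reference value $y_{\xi_i'}$. We compare $\theta=0$ with $\theta=1/(10\lambda\sqrt d)\le0.1$.

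The law of $\Pi$ is the same in both cases. A sign with mean $\mu$ has relative entropy at most $\mu^2$ from a uniform sign. By the chain rule and Jensen's inequality, the relative entropy of the server's view $(\Pi,\xi')$ in the second case from the first is at most
$$\sum_i\mathsf E\big(\mathsf E[\xi_i'\mid\Pi,\xi'_{<i}]\big)^2\le\theta^2\sum_i\mathsf E\big(\mathsf E[\xi_i\mid\Pi,z_{-i}]\big)^2\le0.01 .$$
By Pinsker's inequality, the two views have total variation distance less than $0.08$.

For one item, the second law has density $1+\theta\xi\xi'$ with respect to the first. The two means of $L$ therefore differ by $\Gamma=\theta Gd=G\sqrt d/(10\lambda)$. In both cases $\mathsf EL\le1.1d\sqrt V$ and $\mathsf{Var}\,L\le1.1dV$. So $L$ is within $\Gamma/4$ of its mean except with probability at most $1760V\lambda^2/G^2<0.01$.

Suppose the error were below $\Gamma/4$ with probability at least $0.55$ in both cases. Choosing the nearer mean would then identify each case with probability at least $0.54$. This contradicts the bound of $0.08$. $\square$

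### 5.2 The additive term

**Theorem 5.2.** *There is a constant $c>0$ such that the following holds for $\alpha,\varepsilon\le c$, $m\ge1$ and $d\ge\varepsilon^{-2m}/\alpha^2$. If a one-message protocol has $\varepsilon$-DP messages, and has error at most $\alpha L+\beta$ with probability $2/3$ on every input, then $\beta\ge(c/\varepsilon)^{2m}/\alpha$.*

*Proof.* We first build a signed kernel with vanishing low moments. Let $\varphi(v)=\max\{v-\frac12,0\}^3$, and let $\mathcal B(v)=\sum_a\varphi(a/m)\binom mav^a(1-v)^{m-a}$ be its Bernstein polynomial. Define the real, even sequence $\chi$ by
$$\sum_{|s|\le m}\chi(s)e^{\mathrm is\omega}=\mathcal B\big(\sin^2(\omega/2)\big).$$
It has three properties.

- Only terms with $a>m/2$ occur, so the right side vanishes to order greater than $m$ at zero. Thus $\chi$ is orthogonal to all polynomials of degree below $m$.
- By convexity $\mathcal B\ge\varphi$. Integrating over $\omega$ gives $\chi(0)=\Omega(1)$.
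- On $[0,1]$, each of the first three derivatives of $\mathcal B$ is bounded by the supremum of the same derivative of $\varphi$. Parseval's identity gives $\sum_s(1+s^6)\chi(s)^2=O(1)$. By Cauchy–Schwarz, $\sum_s(1+s^2)|\chi(s)|=O(1)$.

Draw $z\in\mathbb Z^m$ with mass proportional to $|\chi(s)|\prod_je^{-\varepsilon|z_j|}$. Set $\xi=\operatorname{sgn}\chi(s)$, $y_+=0$ and $y_-=1$.

The $m$-fold convolution of $e^{-\varepsilon|\cdot|}$ is even. It is largest at zero, since its Fourier transform is positive. Hence $\Pr[s=0]=\Omega(1)$ and $V=O(1)$. The terms $s$ and $-s$ cancel in the definition of $G$, which leaves $G=\frac12\Pr[s=0]=\Omega(1)$.

To obtain histograms, each client clamps its counts to $[-T,T]$ and adds $T$, while the server adds $mT$. The messages remain $\varepsilon$-DP as functions of the unclamped counts. We take $T$ so large that no clamping occurs except with probability $0.01$.

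Next, fix $\Pi$ and $z_{-i}$. The posterior of item $i$ is proportional to $|\chi(s)|\prod_jF_j(z_j)$, where $F_j(z_j)$ is $e^{-\varepsilon|z_j|}$ times the probability of client $j$'s message. Adjacent values of $F_j$ have ratio at most $e^{2\varepsilon}$, and the same holds for $F=F_1*\dots*F_m$. Writing $\nabla$ for the forward difference,
$$|\nabla^mF|=|\nabla F_1*\dots*\nabla F_m|\le(e^{2\varepsilon}-1)^mF .$$
On $[-m,m]$, Newton's formula shows that $F$ differs from a polynomial of degree below $m$ by at most $\binom{2m}m\max_{[-m,m]}|\nabla^mF|$. On that interval $F$ varies by a factor of at most $e^{4\varepsilon m}$. So for small $\varepsilon$,
$$\big|\mathsf E[\xi_i\mid\Pi,z_{-i}]\big|=\frac{|\sum_s\chi(s)F(s)|}{\sum_s|\chi(s)|F(s)}\le\big(4e^{4\varepsilon}(e^{2\varepsilon}-1)\big)^m\le(10\varepsilon)^m=:\lambda .$$

Use $d'=\lceil(c'/(\alpha\lambda))^2\rceil\le d$ of the items, for a small constant $c'$. Lemma 5.1 applies once $\alpha$ and $\varepsilon$ are small enough. By Markov's inequality, the protocol has error at most $110\alpha d'\sqrt V+\beta$ with probability at least $2/3-0.02>0.55$. Therefore
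$$\beta\ge\frac{G\sqrt{d'}}{40\lambda}-110\alpha d'\sqrt V=\Omega\Big(\frac1{\alpha\lambda^2}\Big).\qquad\square$$

For each fixed $m$ and small $\alpha,\varepsilon$, Theorems 4.9 and 5.2 show that the optimal additive term over large domains is $\Theta(1/(\alpha\varepsilon^{2m}))$.

### 5.3 Total variation and approximate privacy

**Theorem 5.3.** *Let $\varepsilon>0$, $\Delta\ge0$ and $\lambda=(\tanh^2\varepsilon+3\Delta)^{m/2}$. Suppose that $\lambda\le1/(1500m)$, that $n\ge m/\lambda^2$ is a multiple of $m$, and that there are at least $2n/m$ items. Then every one-message protocol with $(\varepsilon,\Delta)$-DP messages has an input, with $n$ client records and $n$ reference records, on which its error in $D_{\mathrm{TV}}$ is at least $1/(120m\lambda\sqrt n)$ with probability greater than $0.45$.*

*Proof.* Take $d=n/m$, let $z$ be uniform in $\{0,1\}^m$, and set $\xi=(-1)^s$. Put $a=\lfloor(m-1)/2\rfloor$, $y_+=a$ and $y_-=a+1$. Then $V\le m$ and
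$$G=2^{-m}\Big|\sum_{s\le a}(-1)^s\binom ms\Big|=2^{-m}\binom{m-1}a\ge\frac1{3\sqrt m}.$$
Give each item a twin, with client counts $1-z_j$ and reference count $m-y$. Both totals are then $n$, and $D_{\mathrm{TV}}=L/n$, where $L$ is taken over the original items.

Flipping a bit changes two counts. Each message is therefore $(2\varepsilon,\Delta')$-DP in the bits, with $\Delta'=(1+e^\varepsilon)\Delta$. Fix the public coins and $z_{-i}$. Let $\mu_j$ be the posterior mean of $(-1)^{z_j}$ given client $j$'s message, and put $\gamma=\tanh\varepsilon$.

Applying the privacy inequality to the events $\mu_j>\gamma$ and $\mu_j<-\gamma$ gives $\mathsf E(|\mu_j|-\gamma)_+\le(1-\gamma)\Delta'$. Since $\mu_j^2\le\gamma^2+(1+\gamma)(|\mu_j|-\gamma)_+$, we obtain
$$\mathsf E\mu_j^2\le\gamma^2+(1-\gamma^2)\Delta'\le\gamma^2+3\Delta .$$
The $\mu_j$ are independent, and the posterior mean of $\xi_i$ is their product. So Lemma 5.1 applies. Dividing its bound by $n$ and averaging over inputs proves the theorem. $\square$

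Whenever $\tanh^2\varepsilon+3\Delta<1$, the factor $1/(m\lambda)$ grows exponentially with the number of clients. Approximate privacy, as used in [10], thus does not remove this cost of local noise.

## 6 CONCLUDING REMARKS

A linear $L_1$ sketch can have constant update time, pure privacy under public hashing, and an additive error that is independent of the dimension. For small $\alpha$ and $\varepsilon$, that error is optimal up to $2^{O(m)}$ among one-message protocols. Its dependence on $m$ is a strong reason to use secure aggregation in large populations.

These results are theoretical. The constants are large, and we have not implemented the sketch. We also do not claim that its size is optimal. It remains open whether the factor $\Lambda^2$ in the size is necessary, and whether relative error can be had without the extra factor $\log N$ in working memory.
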